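\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\M}{\mathcal M}
\newcommand{\Pp}{\Pi^\perp}
\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\spn}{\mathrm{span}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\begin{document}

\title{Stability of low-rank plus isotropic Kalman filters\\ for dissipative and for symmetric dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Kalman--Bucy filter of Bonnabel, Lambert and Bach, whose $d\times d$ covariance is kept in the form ``rank $p$ plus a multiple of the identity'' by projecting the Riccati equation. Let $1\le p\le d-2$. We first prove that the projected equation, although singular, has a global solution for almost every initial condition. The other results concern the filter tuned with isotropic process noise, and depend on the sign of the low-rank term. If this term is negative, the filter is exponentially stable on every bounded, uniformly detectable, dissipative time-varying system, whatever the rank, with dimension-free constants when $p\le d/2$. If it has a positive eigenvalue, the filter can diverge exponentially on a random walk, from an open set of initial conditions. Capping the growth rate of the scalar term restores stability on the whole dissipative class. Finally, for generic detectable time-invariant systems with symmetric drift, almost every solution with a positive low-rank term converges, with or without the cap, and the filter is stable once $p$ is at least the number of strictly unstable modes. This threshold is sharp. In both classes neutral modes require no rank, whereas each of them costs a pure low-rank filter one unit.
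\end{abstract}

\section{Introduction}

The covariance of a Kalman filter in dimension $d$ takes of the order of $d^2$ numbers to store. When $d$ is large it has to be replaced by a structured matrix, and it is then no longer clear that the filter works. Consider the system
\[
dx=Ax\,dt+dw,\qquad dy=Cx\,dt+dv,
\]
where $w,v$ are independent Wiener processes with intensities $Q$ and $I$, and let $S=C^TC$. The optimal covariance solves the Riccati equation
\begin{equation}\label{ric}
\dot P=F(P):=AP+PA^T+Q-PSP.
\end{equation}
Given an approximation $Y(t)$ of $P(t)$, one runs $d\hat x=A\hat x\,dt+YC^T(dy-C\hat x\,dt)$. Up to the noise input $dw-YC^Tdv$, the error $e=x-\hat x$ obeys
\begin{equation}\label{err}
\dot e=(A-YS)e.
\end{equation}
We call the filter \emph{exponentially stable} if there are $c,\gamma>0$ such that all solutions of \eqref{err} satisfy
\begin{equation}\label{stab}
|e(t)|\le c\exp\bigl(-\gamma(t-t')\bigr)|e(t')|,\qquad t\ge t'\ge0.
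\end{equation}
If $Y$ and $C$ are also bounded, the actual error covariance is then bounded for any noise of bounded intensity. As regards stability, the matrix $Q$ in \eqref{ric} is thus a tuning parameter.

The approximation $Y=URU^T$, where $U\in\RR^{d\times p}$ has orthonormal columns, was developed in \cite{BS,LBR} and is closely related to dynamical low-rank approximation \cite{KL}. It corrects the state only inside $\spn(U)$. For time-invariant systems, Tsuzuki and Ohki \cite[Proposition 8, Theorem 3]{TO} show that the steady-state filter of this type built on Oja's flow leaves $d-p$ eigenvalues of $A$ unchanged. The rank must therefore cover every mode that does not decay. For a random walk or an undamped wave, this means $p=d$.

To remove this defect, Bonnabel, Lambert and Bach \cite{BLB} project \eqref{ric} onto the matrices
\begin{equation}\label{ppca}
Y=URU^T+s(I-UU^T)=sI+U(R-sI)U^T,\qquad R\succ0,\quad s>0,
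\end{equation}
called the PPCA form after probabilistic principal component analysis. They prove that the error stays bounded in one fully isotropic example, report good simulations, and recommend the method for general use. To our knowledge, no general result on its stability is available. Even global existence is in question, because the equations involve $(R-sI)^{-1}$.

It turns out that the behavior of this filter depends on the number $k$ of positive eigenvalues of $R-sI$. We call the set of matrices \eqref{ppca} with $R-sI$ invertible and a given $k$ a \emph{sheet}, and denote it by $\M_k$. The \emph{upper} sheet $\M_p$ is the classical PPCA model, and is the one entered from the initial condition of the experiments in \cite{BLB}. On the \emph{lower} sheet $\M_0$, the low-rank term is subtracted from $sI$. We assume $1\le p\le d-2$ and bounded coefficients, and from the second item onwards we take $Q=qI$.
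\begin{itemize}
\item On every sheet, almost every solution exists for all times and stays on that sheet (Theorem \ref{thm:exist}).
\item On the lower sheet, the filter is exponentially stable on every uniformly detectable time-varying system with $A+A^T\preceq0$, at every rank. The same holds if $A+A^T\preceq\kappa S$, provided $q$ and $s(0)$ are large enough (Theorem \ref{thm:stab}). No spectral gap or slow variation is required.
\item On every other sheet this is false, already for $A=0$ and periodic sensors (Theorem \ref{thm:div}). It becomes true again if one imposes the cap $\dot s\le qs/\norm Y$ (Theorem \ref{thm:stab}).
\item For generic detectable time-invariant systems with $A=A^T$, almost every solution on the upper sheet yields a stable filter as soon as $p$ is at least the number of strictly positive eigenvalues of $A$. No smaller rank has this property (Theorem \ref{thm:rank}).
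\end{itemize}
In particular, the capped filter on the upper sheet enjoys both stability guarantees, while the uncapped filter has both on no sheet.

The paper is organized as follows. Section \ref{sec:rem} recalls the projected flow and introduces the cap. Section \ref{sec:exist} deals with existence, Section \ref{sec:diss} with dissipative systems, and Section \ref{sec:sym} with symmetric systems, including the swarm example of \cite{BLB}. Two technical proofs are postponed to the Appendix.

As concerns other stability results, low-rank filters for time-varying systems are studied in \cite{Tran,Ohki}, where the subspace has to follow the unstable directions. Error bounds for dynamical low-rank Kalman--Bucy filters with small process noise are given in \cite{NT}. Time-uniform accuracy of ensemble filters is proved in \cite{CSW} for hyperbolic noise-free dynamics, with an ensemble larger than the (global or local) unstable dimension. At the other extreme, the stability of \emph{fixed} gains under dissipativity conditions is classical, and underlies nudging and 3DVAR \cite{AOT,BLSZ}. The difficulty here is that the gain is generated by a nonlinear flow whose scalar and low-rank parts interact. Filters that store a diagonal plus a positive low-rank \emph{precision} matrix, as on our lower sheet, appear in \cite{LRVGA,LOFI}.

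\section{Reminders on the PPCA approximation}\label{sec:rem}

Throughout, $n=d-p\ge2$, $p\ge1$ and $\Pp=I-UU^T$. We write $\norm\cdot$ for the operator norm and $\norm\cdot_F$ for the Frobenius norm. The matrices $A$, $C$ and $Q\succeq0$ are bounded piecewise continuous functions of $t\ge0$, with
\[
\norm{A+A^T}\le2a,\qquad \norm S\le\beta,\qquad\beta>0.
\]
When $Q=qI$ with a constant $q>0$, we let $s_*$ be the positive root of $\beta s^2+2as=q$.

\subsection{Geometry of the sheets}

For $Y\in\M_k$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$, we have $s=\lambda_{k+1}=\dots=\lambda_{k+n}$, and no other eigenvalue equals $s$. Hence $s$ and $\Pp$ are smooth functions of $Y$, and $\M_k$ is a submanifold of the symmetric matrices. Its tangent vectors are
\begin{equation}\label{tan}
\delta Y=\delta U(R-sI)U^T+U(R-sI)\delta U^T+U\delta R\,U^T+\delta s\,\Pp,\qquad U^T\delta U=0,
\end{equation}
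and the four terms are orthogonal. The normal space consists of the traceless symmetric matrices $M$ with $MU=0$. By \eqref{tan}, the Riemannian volume is, up to a constant,
\begin{equation}\label{vol}
d\mu=|\det(R-sI)|^n\,dU\,dR\,ds,
\end{equation}
where $dU$ is the invariant measure on the Grassmannian. ``Almost every'' initial condition refers to $\mu$.

\subsection{The projected flow and its capped version}

\begin{prop}[from {\cite[Propositions 2 and 5]{BLB}}]
The orthogonal projection of a symmetric matrix $H$ onto the tangent space is $\mathcal P(H)=H-\Pp H\Pp+\frac1n\tr(\Pp H)\Pp$. The equation $\dot Y=\mathcal P(F(Y))$ reads
\begin{align}
&\dot U=\Pp F(Y)U(R-sI)^{-1},\qquad \dot R=U^TF(Y)U,\label{UR}\\
&\dot s=\sigma:=\tfrac1n\tr\bigl(\Pp F(Y)\bigr).\label{s}
\end{align}
\end{prop}

We call \eqref{UR}--\eqref{s} the \emph{PPCA flow}. For $Q=qI$, we define the \emph{capped flow} by \eqref{UR} and
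\begin{equation}\label{cap}
\dot s=\min\bigl\{\sigma,\ qs/\norm Y\bigr\}.
\end{equation}
The cap only requires the largest eigenvalue of $R$, so it adds $O(p^3)$ operations. The two flows have the same equilibria and coincide near them.

We shall also use the information matrix $J=Y^{-1}$, with $\tau=1/s$ and
\[
G=JF(Y)J=JQJ+JA+A^TJ-S.
\]
Since $J\Pp=\tau\Pp$, both flows satisfy
\begin{equation}\label{both}
\dot Y=F-\Pp F\Pp+\dot s\,\Pp,\qquad \dot J=-G+\Pp G\Pp+\dot\tau\,\Pp.
\end{equation}
In particular, the PPCA flow is $\dot J=-\mathcal P(G)$. The inverses of the matrices of a sheet form a sheet with the same tangent spaces.

\begin{lem}\label{lem:bounds}
Along either flow, $s$ and the extreme eigenvalues of $R$ satisfy $-2a\lambda-\beta\lambda^2\le\dot\lambda\le2a\lambda+\norm Q$ almost everywhere. If $Q=qI$, then
\[
s(t)\ge\min\{s(0),s_*\},\qquad Y(t)\succeq y_-I,\quad\text{where } y_-:=\min\{\lambda_{\min}(Y(0)),s_*\}.
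\]
\end{lem}

\begin{proof}
If $u$ is a unit eigenvector of $Y$ with eigenvalue $\lambda$, then
\begin{equation}\label{eig}
u^TF(Y)u=\lambda\,u^T(A+A^T)u+u^TQu-\lambda^2u^TSu.
\end{equation}
An extreme eigenvalue of $R$ is locally Lipschitz, and its derivative is of this form where it exists. The rate $\sigma$ is an average of such terms with $\lambda=s$, and the cap can only replace a positive $\sigma$ by a smaller positive number. Finally, for $Q=qI$ the quantity \eqref{eig} is nonnegative when $\lambda\le s_*$.
\end{proof}

\begin{lem}\label{lem:lin}
Let $Q=I$. Consider a solution of the PPCA flow along which $A,S,J$ are diagonal, with entries $a_i,c_i,j_i$, and the columns of $U$ are coordinate vectors. Use $i,i'$ for these coordinates and $l$ for the others, and let $\bar a$ be the mean of the $a_l$. With $T=R^{-1}$, the linearized flow is
\begin{gather*}
\dot{\delta U}_{li}=\frac{(\tau+j_i)(a_l-a_i)-(c_l-c_i)}{\tau-j_i}\,\delta U_{li},\\
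\dot{\delta T}_{ii'}=-(j_i+a_i+j_{i'}+a_{i'})\,\delta T_{ii'},\qquad \dot{\delta\tau}=-2(\tau+\bar a)\,\delta\tau.
\end{gather*}
\end{lem}

\begin{proof}
For symmetric $A$, the equation $\dot J=-\mathcal P(G)$ reads
\begin{gather*}
\dot U(T-\tau I)=\Pp SU-\Pp AU(T+\tau I),\\
\dot T=U^TSU-T^2-U^TAUT-TU^TAU,\qquad \dot\tau=\tfrac1n\tr\bigl(\Pp(S-2\tau A)\bigr)-\tau^2.
\end{gather*}
Along the solution $\Pp SU=0$, with first variation $S\delta U-\delta U\,U^TSU$. The first variations of $U^TSU$ and $\tr(\Pp S)$ vanish. The same holds with $A$ in place of $S$, and the formulas follow.
\end{proof}

\section{Global existence}\label{sec:exist}

Positivity of $s$ and $R$ does not prevent $R-sI$ from becoming singular. For instance, if $A=0$, $Q=I$ and $S=U(0)U(0)^T$, then along the PPCA flow $R$ stays bounded while $\dot s=1$. A solution starting on the upper sheet thus leaves it in finite time. Such solutions are exceptional.

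\begin{thm}[Global existence]\label{thm:exist}
For every $k$ and almost every $Y(0)\in\M_k$, the PPCA flow has a solution in $\M_k$ for all $t\ge0$. The same holds for the capped flow on $\M_p$.
\end{thm}

The proof combines two known ideas. The sheets are minimal submanifolds, a fact established for strata with prescribed eigenvalue multiplicities by Kozhasov \cite[Theorem 1.6]{Koz}, and flows that do not compress volume avoid thin sets, as in Aizenman \cite{Aiz}.

\begin{proof}
Fix a horizon $t_1$ and a compact set $\mathcal K_0\subset\M_k$ of initial conditions. Let $t^*$ be the maximal existence time. By Lemma \ref{lem:bounds}, until time $\min\{t_1,t^*\}$ the solutions stay in a fixed compact set $\mathcal K$ of positive definite matrices. By \eqref{both}, their speed is bounded.

Let $\gap(Y)=\norm{(R-sI)^{-1}}^{-1}$. This is the distance from $s$ to the other eigenvalues, so it is Lipschitz on $\M_k$ by Weyl's inequality. The sets $\{Y\in\M_k\cap\mathcal K:\gap(Y)\ge\epsilon\}$ are compact. Hence if $t^*\le t_1$, then $\gap(Y(t))\to0$ as $t\to t^*$, so that $\gap(Y(t))=O(t^*-t)$ and
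\begin{equation}\label{blow}
\int_0^{t^*}\frac{dt}{\gap(Y(t))}=\infty.
\end{equation}

We next bound the divergence from below. If $(E_i)$ is an orthonormal basis of the tangent space and $\vec H$ is the mean curvature vector, then
\[
\mathrm{div}_\mu\,\mathcal P(F)=\sum_i\langle DF[E_i],E_i\rangle+\langle\vec H,F\rangle.
\]
Conjugation by an orthogonal matrix that fixes $\spn(U)$ pointwise is an isometry that preserves $\M_k$ and fixes $Y$. It therefore fixes $\vec H(Y)$. A normal vector with this invariance is a multiple of $\Pp$ and is traceless, so $\vec H=0$. The divergence of the PPCA flow is thus bounded on $\M_k\cap\mathcal K$.

The cap adds the locally Lipschitz field $-\eta\,\partial_s$, where $\eta=\max\{\sigma-qs/\norm R,0\}$ on $\M_p$. By \eqref{vol}, its divergence is almost everywhere
\[
-\partial_s\eta+n\eta\,\tr\bigl((R-sI)^{-1}\bigr).
\]
The first term is bounded on $\M_p\cap\mathcal K$ and the second is nonnegative.

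In both cases the divergence is at least $-c$ for some $c\ge0$. By Liouville's formula, which holds for locally Lipschitz fields, the flow at time $t$ multiplies volumes by at least $\exp(-ct)$ where it is defined. Consequently
\[
\int_{\mathcal K_0}\int_0^{\min\{t_1,t^*\}}\frac{dt}{\gap(Y(t))}\,d\mu(Y(0))\le t_1\exp(ct_1)\int_{\M_k\cap\mathcal K}\frac{d\mu}{\gap}.
\]
The right side is finite, because $|\det(R-sI)|^n/\gap$ is bounded on $\M_k\cap\mathcal K$. By \eqref{blow}, $t^*>t_1$ almost everywhere on $\mathcal K_0$. Countably many choices of $\mathcal K_0$ and $t_1$ give the result.
\end{proof}

\begin{rem}
The factor analysis flow of \cite[Proposition 6]{BLB}, where $Y=URU^T+\psi$ with $\psi$ diagonal, can lose positive definiteness from an open set. Take $d=4$, $U=\frac12(1,1,1,1)^T$, $R=1$, $\psi=\diag(0,0,1,1)$, $A=0$, $Q=I$, and $S=6zz^T$ with $z=(0,0,1,1)^T$. The diagonal entries of $\Pp F\Pp$ all equal $-3/4$, and the Hadamard square of $\Pp$ is invertible with row sums $3/4$. Hence $\dot\psi=-I$. For $x=(1,-1,0,0)^T$ we get $x^TYx=0$ and $x^T\dot Yx=-2$. The vector field is smooth near this point, so all nearby solutions, including those starting with $\psi\succ0$, soon have a negative variance.
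\end{rem}

\section{Stability for dissipative systems}\label{sec:diss}

From now on $Q=qI$. We let $D=sS-A-A^T$, so that
\begin{equation}\label{D}
\Pp F\Pp=q\Pp-s\,\Pp D\Pp,\qquad \sigma=q-\tfrac sn\tr(\Pp D).
\end{equation}

\subsection{An energy identity}

The classical Lyapunov function $e^TY^{-1}e$ of the Kalman filter need not decrease here, because the projection spreads information over directions that have not been observed. Multiplying it by $s$ cancels this effect.

\begin{lem}\label{lem:energy}
Let $e$ solve \eqref{err}, and put $\mathcal E=s\,e^TY^{-1}e$, $e_\perp=\Pp e$ and $z=R^{-1}U^Te$. Along either flow,
\begin{equation}\label{energy}
\dot{\mathcal E}=-s|Ce|^2-e_\perp^TDe_\perp-z^T(qsI-\dot sR)z.
\end{equation}
\end{lem}

\begin{proof}
By \eqref{err} and \eqref{both},
\[
\frac d{dt}e^TJe=-|Ce|^2-q|Je|^2+e_\perp^TGe_\perp+\dot\tau|e_\perp|^2.
\]
We have $|Je|^2=|z|^2+\tau^2|e_\perp|^2$ and $e_\perp^TGe_\perp=q\tau^2|e_\perp|^2-\tau e_\perp^TDe_\perp$. Hence
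\[
s\frac d{dt}e^TJe=-s|Ce|^2-qs|z|^2-e_\perp^TDe_\perp+s\dot\tau|e_\perp|^2.
\]
Add $\dot s\,e^TJe=\dot s\,z^TRz+\dot s\tau|e_\perp|^2$, and use $s\dot\tau+\dot s\tau=0$.
\end{proof}

\subsection{Stability at every rank}

We make two assumptions.
\begin{itemize}
\item[(H1)] \emph{Dissipativity up to the sensors.} For some $\kappa\in[0,s_*]$, we have $A+A^T\preceq\kappa S$ at all times.
\item[(H2)] \emph{Uniform detectability.} There is a piecewise continuous gain $K(t)$ with $\norm K\le b$ such that the transition matrix of $A_K=A-KC$ satisfies $\norm{\Phi_K(t,t')}\le c_0\exp(-\nu(t-t'))$ for $t\ge t'$, where $\nu>0$.
\end{itemize}
With $\kappa=0$, (H1) covers random walks, diffusion and consensus dynamics, and undamped waves or transport written in energy coordinates. With $\kappa>0$, it allows any number of unstable directions, as long as the sensors dominate them. Since $s_*\to\infty$ with $q$, the condition $\kappa\le s_*$ can always be met by tuning. Assumption (H2) is necessary for any filter with bounded gain to satisfy \eqref{stab}. The filter does not need to know $K$.

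\begin{thm}[Stability]\label{thm:stab}
Assume $Q=qI$, (H1) and (H2). Let $Y$ be a solution with $s(0)\ge\kappa$, either of the PPCA flow on $\M_0$ or of the capped flow on any sheet. On its interval of existence, $y_-I\preceq Y\preceq y_+I$ and \eqref{stab} holds. The positive constants $y_\pm,c,\gamma$ depend only on
\[
a,\ \beta,\ q,\ b,\ c_0,\ \nu,\ \norm{Y(0)},\ \norm{Y(0)^{-1}},\ \text{and an upper bound on } d/(d-p).
\]
\end{thm}

By Theorem \ref{thm:exist}, the interval is $[0,\infty)$ for almost every such initial condition, both for the PPCA flow on $\M_0$ and for the capped flow on $\M_p$.

\begin{proof}
Lemma \ref{lem:bounds} gives $Y\succeq y_-I$ and $s\ge\kappa$. Hence $D\succeq0$, and $\dot s\le\sigma\le q$ by \eqref{D}. On $\M_0$ we have $\norm Y=s$, so the cap is never active there. In both cases, therefore, $\dot s\le qs/\norm Y$. The last two terms of \eqref{energy} are then nonpositive, and
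\begin{equation}\label{decay}
\dot{\mathcal E}\le-s|Ce|^2\le-y_-|Ce|^2.
\end{equation}

\emph{Upper bound on $s$.} Let $\Lambda(t)=\int_t^\infty\Phi_K(t',t)^T\Phi_K(t',t)\,dt'$ and $\ell=c_0^2/(2\nu)$. Then
\[
0\preceq\Lambda\preceq\ell I,\qquad \dot\Lambda+A_K^T\Lambda+\Lambda A_K=-I.
\]
Completing the square gives
\[
F(Y)=A_KY+YA_K^T+qI+KK^T-(K-YC^T)(K-YC^T)^T.
\]
Together with \eqref{both}, \eqref{D} and $\dot s\le q$, this yields
\begin{equation}\label{comp}
\dot Y\preceq A_KY+YA_K^T+(q+b^2)I+s\,\Pp D\Pp.
\end{equation}
The last term is positive semi-definite, and its trace is $n(q-\sigma)\le n(q-\dot s)$. Therefore
\[
\frac d{dt}\tr(\Lambda Y)\le-\tr\,Y+\ell d(q+b^2)+\ell n(q-\dot s).
\]
The function $h=\tr(\Lambda Y)+\ell ns$ lies between $\ell ns$ and $2\ell\,\tr\,Y$. It thus satisfies $\dot h\le-h/(2\ell)+\ell d(2q+b^2)$, whence
\[
s\le s_+:=\frac{2d}n\max\bigl\{\norm{Y(0)},\ \ell(2q+b^2)\bigr\}.
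\]

\emph{Upper bound on $Y$.} We now have $\norm{sD}\le s_+(\beta s_++2a)$. Variation of constants in \eqref{comp} gives
\[
\norm Y\le y_+:=c_0^2\norm{Y(0)}+\ell\bigl(q+b^2+s_+(\beta s_++2a)\bigr).
\]

\emph{Decay.} We use the classical output injection argument (see \cite{AM}). Write \eqref{err} as $\dot e=A_Ke+(K-YC^T)Ce$, and let $b_1=b+y_+\sqrt\beta$. Then
\[
\frac d{dt}e^T\Lambda e\le-|e|^2+2\ell b_1|e|\,|Ce|\le-\tfrac12|e|^2+2\ell^2b_1^2|Ce|^2.
\]
Let $\alpha=2\ell^2b_1^2/y_-$ and $V=e^T\Lambda e+\alpha\mathcal E$. By \eqref{decay},
\[
\dot V\le-\tfrac12|e|^2,\qquad \alpha\frac{y_-}{y_+}|e|^2\le V\le\Bigl(\ell+\alpha\frac{y_+}{y_-}\Bigr)|e|^2,
\]
which proves \eqref{stab}.
\end{proof}

\begin{rem}
If the actual process noise has intensity $qI$, It\^o's formula and \eqref{decay} give
\[
\int_0^ts\,\EE|Ce|^2\,dt'\le\EE\,\mathcal E(0)+\int_0^ts\,\tr(qY^{-1}+SY)\,dt'.
\]
The actual output error is thus controlled by a quantity that the filter can evaluate as it runs. This bound does not use (H2).
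\end{rem}

\subsection{Divergence without the cap}

We now show that the lower sheet is the only one on which the cap can be omitted.

\begin{thm}[Divergence]\label{thm:div}
Let $1\le k\le p\le d-2$, $A=0$ and $Q=I$. There are a periodic piecewise continuous $C(t)$ satisfying (H2), and a nonempty open subset of $\M_k$, with the following property. From every initial condition in this subset, the PPCA flow stays in a compact subset of $\M_k$ for all times, while the actual error $\EE|x-\hat x|^2$ grows exponentially.
\end{thm}

The mechanism is as follows. The sensors observe all directions orthogonal to $U$ but one. Through the common variance $s$, the filter becomes confident about the unobserved direction too. A later measurement mixes this direction with a column of $U$, and the filter assigns the discrepancy to the wrong one.

\begin{proof}
We prescribe a periodic path $J(t)$, and then choose $S(t)$, with $C=S^{1/2}$, so that this path is a solution. Let
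\[
J=\hat J\oplus jI_{k-1}\oplus\tau I_{n-1}\oplus3\tau I_{p-k},
\]
where $\hat J(t)\succ0$ is a $2\times2$ matrix with eigenvalues $j(t)<\tau(t)$. Then $J^{-1}\in\M_k$. For a large parameter $\omega$, put $L=\frac23\log\omega$ and
\[
J_0=\begin{pmatrix}4&0\\0&8\end{pmatrix},\quad
J_1=\begin{pmatrix}5&\omega\\ \omega&2\omega^2\end{pmatrix},\quad
J_2=(J_1^{-1}+I)^{-1},\quad
J_3=\begin{pmatrix}2&1\\1&2\end{pmatrix}.
\]
For a small $\epsilon>0$, one period consists of six phases.
\begin{center}
\begin{tabular}{|c|c|l|}
\hline
Phase & Duration & Motion of $\hat J$\\
\hline
1 & $1$ & linear, from $J_0$ to $\diag(4,\omega^2)$\\
2 & $\epsilon$ & linear, from $\diag(4,\omega^2)$ to $J_1$\\
3 & $1$ & $\frac d{dt}\hat J=-\hat J^2$, from $J_1$ to $J_2$\\
4 & $\epsilon$ & linear, from $J_2$ to $J_3$\\
5 & $L$ & constant, equal to $J_3$\\
6 & $\epsilon$ & linear, from $J_3$ to $J_0$\\
\hline
\end{tabular}
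\end{center}
The eigenvalues of $\hat J$ are always distinct. This is clear in phase 1, and at all other times the off-diagonal entry is positive.

\emph{The sensors.} In phases 2 to 6, let $S=\dot J+J^2$. Then $J$ solves the unprojected equation, hence also the projected one. Let us check that $S\succeq0$. Its first block $\hat S$ vanishes in phase 3. It is positive definite in the other four phases, because $\diag(4,\omega^2)\preceq J_1$ and $J_2\prec I\preceq J_3\prec J_0$. The numbers $\dot j+j^2$ and $\dot\tau+\tau^2$ are values of the quadratic form $\hat S$ at unit eigenvectors of $\hat J$. They are therefore nonnegative, and so is $3\dot\tau+9\tau^2$.

In phase 1, $J$ is diagonal, and we take $S$ diagonal with entries
\[
S=\diag(16,0)\oplus16I_{k-1}\oplus\tfrac n{n-1}(\dot\tau+\tau^2)I_{n-1}\oplus(3\dot\tau+9\tau^2)I_{p-k}.
\]
This differs from $\dot J+J^2$ by a normal vector, so again $\dot J=\mathcal P(S-J^2)$. Finally, $S\succeq I$ in phase 5, so (H2) holds with $K=C^T$.

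\emph{The error.} The plane of the first two coordinates is invariant under \eqref{err}. We follow $\xi=\hat Je$ in this plane. In phase 1 we have $\dot e_1=-4e_1$ and $\dot e_2=0$, so $\xi$ is multiplied by $\diag(\exp(-4),\omega^2/8)$. In the other phases $\dot\xi=-\hat J\xi$. Phase 3 leaves $e$ constant, so it multiplies $\xi$ by $J_2J_1^{-1}=(I+J_1)^{-1}$. Phase 5 multiplies $\xi$ by $\exp(-LJ_3)$. As $\epsilon\to0$ with $\omega$ fixed, the map over one period thus tends to
\[
\Gamma=\frac1{2(11\omega^2+6)}
\begin{pmatrix}\omega^{-2}+\omega^{-2/3}&\omega^{-2}-\omega^{-2/3}\\ \omega^{-2}-\omega^{-2/3}&\omega^{-2}+\omega^{-2/3}\end{pmatrix}
\begin{pmatrix}2\omega^2+1&-\omega\\-\omega&6\end{pmatrix}
\begin{pmatrix}\exp(-4)&0\\0&\omega^2/8\end{pmatrix}.
\]
As $\omega\to\infty$, we have $\Gamma_{11}\to0$ and $\Gamma_{22}\sim\omega^{1/3}/176$. Choose $\omega$ large and then $\epsilon$ small. The period map then has trace greater than $2$, hence an eigenvalue of modulus greater than $1$.

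\emph{Nearby solutions.} Lemma \ref{lem:attr} in Appendix \ref{app:attr} shows that the periodic solution is attracting if $\omega$ is large, whatever $\epsilon$. For $Y(0)$ in a neighborhood of its initial value, the transition matrices of \eqref{err} over successive periods therefore converge to a matrix of spectral radius greater than $1$. In an adapted norm, a cone around the expanding spectral subspace of this limit is preserved and uniformly expanded by all nearby matrices. Since transition matrices are invertible, the norm of the transition matrix $\Phi(t,1)$ of \eqref{err} grows exponentially. The actual error covariance satisfies $\Sigma(1)\succ0$ and $\Sigma(t)\succeq\Phi(t,1)\Sigma(1)\Phi(t,1)^T$, which concludes the proof.
\end{proof}

\section{Stability for symmetric systems with unstable modes}\label{sec:sym}

We now drop (H1), and assume instead that $A=A^T$ and $C$ are constant, as for a discretized linear reaction--diffusion equation. Detectability then means that every eigenvector of $A$ lying in $\ker C$ has a negative eigenvalue. Replacing $(Y,S)$ by $(Y/q,qS)$ leaves $A-YS$, $s_*S$ and the form of both flows unchanged. We may therefore take $q=1$ in the proofs.

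\subsection{The sharp rank condition}

For symmetric $A$, the matrix $G$ is the Frobenius gradient of
\[
\Psi(J)=\tr\bigl(\tfrac q3J^3+AJ^2-SJ\bigr).
\]
In information form, the PPCA flow is thus the gradient flow of $\Psi$ restricted to a sheet. We call $Y\in\M_p$ a \emph{local minimizer} if it locally minimizes $\Psi(Y^{-1})$ on $\M_p$. The next lemma is proved in Appendix \ref{app:conv}.

\begin{lem}\label{lem:conv}
There is a set of pairs $(A,S)$, which we call \emph{generic}, with the following properties.
\begin{enumerate}
\item For every symmetric $A$, the pair is generic for almost every $S\succ0$. For every $S\succeq0$, it is generic for almost every symmetric $A$.
\item If the pair is generic and $(A,C)$ is detectable, then for almost every $Y(0)\in\M_p$ either flow converges to a local minimizer in $\M_p$.
\end{enumerate}
\end{lem}

\begin{thm}[Rank condition]\label{thm:rank}
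Let $A=A^T$ and $C$ be constant, let $Q=qI$, and let $r$ be the number of strictly positive eigenvalues of $A$. Consider either the PPCA flow or the capped flow.
\begin{enumerate}
\item[(a)] Suppose that $(A,C)$ is detectable and $(A,S)$ is generic. Suppose also that $p\ge r$, or that the $p+1$ largest eigenvalues of $2A-s_*S$ have a nonpositive sum. Then for almost every $Y(0)\in\M_p$, the solution converges and the filter is exponentially stable.
\item[(b)] Let $0\le k\le p$ and $k<r$. There is a nonempty open set of matrices $S\succ0$, for each of which $\EE|x-\hat x|^2$ grows exponentially from a nonempty open set of initial conditions in $\M_k$.
\end{enumerate}
\end{thm}

Taking $k=p$ in (b) shows that $p\ge r$ is the best possible condition involving $A$ alone. Taking $k=0$ shows that the lower sheet can fail with a single unstable mode. The second condition in (a) allows $p<r$ when the sensors are strong enough.

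Part (a) rests on the following property of local minimizers, which needs no genericity. The subspace $\spn(U)$ is in general not invariant under $A$, so the triangular structure used in \cite{TO} is not available. We use instead an unstable error direction to perturb the minimizer.

\begin{prop}\label{prop:min}
Let $A=A^T$, let $(A,C)$ be detectable, and let $Y\in\M_p$ be a local minimizer. If $A-YS$ is not Hurwitz, then $A$ has at least $p+1$ positive eigenvalues, and the $p+1$ largest eigenvalues of $2A-s_*S$ have a positive sum.
\end{prop}

\begin{proof}
Let $B=J+A$ and $W=\tau I-J$. The matrix $W$ is positive semi-definite with range $\spn(U)$. Since $J$ is critical, $M:=J^2+AJ+JA-S$ is normal, so $MU=0$ and $MJ=\tau M$. Hence
\[
A-YS=J^{-1}(M/\tau-B)J,
\]
which is similar to a symmetric matrix. If it is not Hurwitz, there are $\lambda\ge0$ and a unit vector $\xi$ with
\begin{equation}\label{xi}
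B\xi=M\xi/\tau-\lambda\xi.
\end{equation}
The vector $e=Y\xi$ satisfies $(A-YS)e=\lambda e$. With $m=\xi^TM\xi$, we obtain
\[
2\lambda\,e^TJe=e^T(JA+AJ-2S)e=e^T(M-J^2-S)e=m/\tau^2-1-|Ce|^2.
\]
Since $e^TJe=\xi^TY\xi\ge1/\tau$, it follows that
\begin{equation}\label{m}
m/\tau\ge\tau+2\lambda+\tau|Ce|^2.
\end{equation}
In particular $m>0$, so $\xi\notin\spn(U)$.

\emph{Second-order condition.} Let $x\in\spn(U)$, $w=Wx$ and $\delta=\xi w^T+w\xi^T$. For small $\theta$, the matrix
\[
J_\theta=\tau I-(I+\theta\xi x^T)W(I+\theta x\xi^T)=J-\theta\delta-\theta^2(x^Tw)\xi\xi^T
\]
has its inverse in $\M_p$. As $Mw=0$,
\[
\Psi(J_\theta)-\Psi(J)=\theta^2\bigl[\tr(B\delta^2)-m\,x^Tw\bigr]+O(\theta^3).
\]
By \eqref{xi}, $\tr(B\delta^2)=w^TBw+(m/\tau-\lambda)|w|^2-2\lambda(\xi^Tw)^2$. The bracket is nonnegative, and $\tau x-w=Jx$. Therefore
\[
w^TAw\ge\frac m\tau\,w^TJx-w^TJw+\lambda|w|^2.
\]
Here $w^TJx=x^TWJx\ge0$ because $W$ and $J$ commute, and $m/\tau\ge\tau$. Thus
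\begin{equation}\label{Aw}
w^TAw\ge w^TJ^2x+\lambda|w|^2=|W^{1/2}Jx|^2+\lambda|w|^2.
\end{equation}
In particular, $A$ is positive definite on $\spn(U)$.

\emph{One more positive direction.} By \eqref{xi} and \eqref{m},
\[
w^TA\xi=-\lambda w^T\xi-(Jx)^TW\xi,\qquad
\xi^TA\xi=\frac m\tau-\lambda-\tau+\xi^TW\xi\ge\lambda+\tau|Ce|^2+\xi^TW\xi.
\]
Combining these with \eqref{Aw} gives
\[
(w+\xi)^TA(w+\xi)\ge|W^{1/2}(Jx-\xi)|^2+\lambda|w-\xi|^2+\tau|Ce|^2.
\]
If $\lambda>0$, the second term is positive, since $\xi\notin\spn(U)$. If $\lambda=0$, the third is positive, since $Ce=0$ would give $Ae=0$ and contradict detectability. Hence $A$ is positive definite on $\spn(U)\oplus\RR\xi$, which has dimension $p+1$.

\emph{The trace condition.} Let $u\in\spn(U)$ be a unit eigenvector of $J$ with eigenvalue $j$. Taking $x=u$ in \eqref{Aw} gives $(\tau-j)u^TAu\ge j^2$, and $u^TMu=0$ gives $u^TSu=j^2+2j\,u^TAu$. Hence $u^T(2\tau A-S)u\ge j^2>0$. For $v=\Pp\xi/|\Pp\xi|$, we have
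\[
v^T(2\tau A-S)v=v^TMv-\tau^2\ge m-\tau^2\ge0.
\]
So $2A-sS$ has positive trace on a subspace of dimension $p+1$. At an equilibrium $\sigma=0$, which forces $s\ge s_*$ by \eqref{eig}. Ky Fan's principle concludes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rank}]
For (a), Lemma \ref{lem:conv} and Proposition \ref{prop:min} show that $A-Y(t)S$ converges to a Hurwitz matrix. This implies \eqref{stab}.

For (b), let $A=\diag(a_1,\dots,a_d)$ with $a_1\ge\dots\ge a_d$, so that $a_{k+1}>0$. For a large $\tau$, take $J=I_k\oplus\tau I_n\oplus3\tau I_{p-k}$, and choose $S$ diagonal as follows, in the notation of Lemma \ref{lem:lin}. On $\spn(U)$, let $c_i=j_i^2+2a_ij_i$. Let $c_{k+1}=2+2a_1$. Give the other $n-1$ entries the common value for which the mean of all the $c_l$ is $\tau^2+2\bar a\tau$. This value is $\frac n{n-1}\tau^2+O(\tau)$. Then $S\succ0$ for large $\tau$, and $J$ is an equilibrium.

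All the rates in Lemma \ref{lem:lin} are negative. For $\delta T$ and $\delta\tau$ this is clear. For $\delta U_{li}$ with $j_i=1$, we have $a_l\le a_i$ and $c_l>c_i$. For $j_i=3\tau$, the numerator is at least $7\tau^2-O(\tau)$ and the denominator is negative. The equilibrium is thus hyperbolic and attracting. However, $A-YS$ has the eigenvalue $a_{k+1}-c_{k+1}/\tau>0$. Both properties persist under small perturbations of $S$. We conclude as at the end of the proof of Theorem \ref{thm:div}.
\end{proof}

\subsection{Application to the swarm example}

The swarm of \cite[Section 5.2]{BLB}, with identical motion sensors and a fixed connected visibility graph, corresponds to $A=0$, $Q=qI$ and a constant $S\succ0$. Stability then requires no rank, and we can say exactly what the rank brings in accuracy.

\begin{prop}
Let $A=0$ and $Q=qI$, and let $S\succ0$ be constant, with eigenvalues $c_1\le\dots\le c_d$. Every local minimizer $Y\in\M_p$ minimizes the actual steady-state error $\EE|Ce|^2$ among all constant gains $Y'C^T$ with $Y'\in\M_p$. The minimum is
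\[
\sqrt q\,\Bigl(\sum_{i\le p}\sqrt{c_i}+\Bigl(n\sum_{i>p}c_i\Bigr)^{1/2}\Bigr),
\]
and it equals the error $\tr(SY)$ reported by the filter.
\end{prop}

\begin{proof}
Take $q=1$. For a constant $Y'\succ0$, the steady-state covariance solves $Y'S\Sigma+\Sigma SY'=I+Y'SY'$. Multiplying by $Y'^{-1}$ and taking the trace gives a formula familiar in adaptive tracking \cite{LG}:
\[
\EE|Ce|^2=\tr(S\Sigma)=\tfrac12\tr(Y'^{-1}+SY').
\]
If $Y'\in\M_p$ has eigenvalues $y_1\ge\dots\ge y_p>s$, then $\tr(SY')\ge\sum_{i\le p}c_iy_i+s\sum_{i>p}c_i$. The arithmetic--geometric mean inequality now gives the stated value as a lower bound.

At a critical point, $S=J^2-M$ with $M$ normal, so $S$ and $J$ are diagonal in a common basis. At a local minimizer the rates in Lemma \ref{lem:lin} are nonpositive, so $\spn(U)$ carries the $p$ smallest eigenvalues of $S$. Then $j_i^2=c_i$ for $i\le p$, and $n\tau^2=\sum_{i>p}c_i$. Both $\tr\,J$ and $\tr(SY)$ therefore equal the lower bound.
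\end{proof}

For generic $S$, almost every solution on $\M_p$ reaches this optimum, by Lemma \ref{lem:conv}. For comparison, the full Kalman filter has error $\sqrt q\sum_i\sqrt{c_i}$, and the pure low-rank filter has unbounded error for every $p<d$.

\section{Conclusion}

We have proved that the PPCA flow is globally defined almost everywhere, and have studied the stability of the resulting filter under isotropic tuning. The practical consequences are as follows.
\begin{enumerate}
\item The signature of $R(0)-s(0)I$ is a design choice. Almost every solution of the PPCA flow keeps it forever, and it can decide whether the filter is stable.
\item On uniformly detectable dissipative systems, the lower sheet gives a stable filter at any rank. On the other sheets, time-varying sensors can cause a divergence during which the reported covariance stays bounded.
\item The capped flow on the upper sheet has the same guarantee on dissipative systems. On generic detectable symmetric time-invariant systems, it needs at most one unit of rank per strictly unstable mode.
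\end{enumerate}
Several questions remain open. We do not treat nonsymmetric or time-varying systems that violate (H1), nor anisotropic tunings that cannot be reduced to ours by a change of coordinates. We do not know whether genericity can be removed from Theorem \ref{thm:rank}(a). Finally, Theorem \ref{thm:stab} bounds the error but does not say how it decreases with $p$ for time-varying systems.

\appendix

\section{Attractivity of the periodic solution}\label{app:attr}

\begin{lem}\label{lem:attr}
If $\omega$ is large enough, then for every $\epsilon>0$ the periodic solution built in the proof of Theorem \ref{thm:div} is locally exponentially attracting.
\end{lem}

\begin{proof}
We measure a tangent perturbation $\delta$ of $J$ by $\norm\delta_J=\norm{\tilde\delta}_F$, where $\tilde\delta=Y^{1/2}\delta Y^{1/2}$. This is the metric in which the exact Riccati flow contracts \cite{Bou,BS}.

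In phases 2 to 6, the matrix $H=S-J^2$ is tangent. Differentiating $\mathcal P^2=\mathcal P$ gives $\mathcal P(D\mathcal P[\delta])\mathcal P=0$, so $(D\mathcal P[\delta])H$ is normal. The linearized equation is therefore $\dot\delta=-J\delta-\delta J$ plus a normal vector. This normal vector is orthogonal to $Y\delta Y$, which is tangent. Using $\dot Y=I-YSY$, we find
\[
\frac12\frac d{dt}\norm\delta_J^2=\tr(Y\delta Y\dot\delta)+\tr(\dot Y\delta Y\delta)=-\tr\bigl((J+Y^{1/2}SY^{1/2})\tilde\delta^2\bigr)\le0.
\]
In phase 5 we have $J+Y^{1/2}SY^{1/2}=2J\succeq2I$. This phase thus multiplies the norm by at most $\exp(-2L)=\omega^{-4/3}$.

In phase 1 we use Lemma \ref{lem:lin}. In its notation,
\[
\norm\delta_J^2=\sum_{i,i'}\frac{\delta T_{ii'}^2}{j_ij_{i'}}+n\frac{\delta\tau^2}{\tau^2}+2\sum_{l,i}\frac{(\tau-j_i)^2}{\tau j_i}\,\delta U_{li}^2.
\]
The first two terms do not increase, since their numerators do not increase and their denominators do not decrease. If $j_i=3\tau$, the weight of $\delta U_{li}^2$ is constant, and the rate $(c_l-c_i)/(2\tau)$ is negative because $c_l\le2(\dot\tau+\tau^2)<c_i$. If $j_i=4$, the rate is $(16-c_l)/(\tau-4)\le4$, and the weight $(\tau-4)^2/(4\tau)$ goes from $1/2$ to at most $\omega^2/4$. Phase 1 thus multiplies the norm by at most $\exp(4)\,\omega$.

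The derivative of the period map at its fixed point therefore has norm at most $\exp(4)\,\omega^{-1/3}$, which is less than $1$ for large $\omega$.
\end{proof}

\section{Proof of Lemma \ref{lem:conv}}\label{app:conv}

The main difficulty is that a gradient flow on a fixed-rank manifold may tend to a point of lower rank, see \cite{HLZ}. We exclude this by a dimension count, in the spirit of \cite{BVB}. We take $q=1$.

\paragraph{Generic pairs.}
For $0\le\rho\le p$, let $\mathcal U_\rho$ be the manifold of positive definite matrices $J=\tau I-W$ with $W\succeq0$ of rank $\rho$. Thus $\mathcal U_p$ consists of the inverses of the matrices of $\M_p$. The normal space of $\mathcal U_\rho$ consists of the traceless symmetric $M$ with $MW=0$. We call $(A,S)$ generic if, for each $\rho$, every critical point of $\Psi$ on $\mathcal U_\rho$ is nondegenerate and has $G$ invertible on $\ker W$.

A point $J$ is critical if and only if
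\begin{equation}\label{crit}
J^2+AJ+JA-S=M
\end{equation}
for some normal $M$. For fixed $A$, this equation defines $S$ as a smooth function of $(J,M)$. For fixed $S$, it defines $A$ as a smooth function of $(J,M)$, since $J\succ0$. In either case we obtain a map from the normal bundle of $\mathcal U_\rho$ to the symmetric matrices, and these two manifolds have the same dimension.

The pairs $(J,M)$ with $M$ singular on $\ker W$ form a null set, because invertible traceless matrices exist in dimension $d-\rho\ge2$. Their image is therefore null. Next, suppose that the Hessian at a critical point $J$ has a nonzero kernel vector. Take a curve $J_\theta$ with this initial velocity, and let $M_\theta$ be the normal part of $G(J_\theta)$. Then $(J_\theta,M_\theta)$ satisfies \eqref{crit} up to $o(\theta)$, so $(J,M)$ is a critical point of our map. By Sard's theorem, the corresponding values are null too. This proves the first assertion.

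\paragraph{Limit points.}
Let the pair be generic and detectable, and let $J(t)\in\mathcal U_p$ be a global solution. By Theorem \ref{thm:exist}, this covers almost every initial condition. Put $g=\frac1n\tr(\Pp G)$. We have $\dot\tau=-g$ for the PPCA flow, and $\dot\tau=\max\{-g,-\tau\lambda_{\min}(J)\}$ for the capped flow. In both cases $g\dot\tau\le-\dot\tau^2$, so \eqref{both} gives
\[
\frac d{dt}\Psi(J)\le-\norm{\dot J}_F^2.
\]
By Lemma \ref{lem:bounds}, $J$ is bounded. Hence $\dot J$ is square integrable on $[0,\infty)$.

Let $J_\infty=\lim J(t_i)$ with $t_i\to\infty$. We can choose $t_i'\in[t_i,t_i+1]$ with $\dot J(t_i')\to0$, and $J(t_i')\to J_\infty$ by the Cauchy--Schwarz inequality. Along a subsequence, $\Pp$ and $\tau$ converge too. Passing to the limit in \eqref{both}, and keeping the same symbols for the limits, we obtain
\begin{equation}\label{lim}
J_\infty=\tau I-W,\quad W\succeq0,\quad W\Pp=0,\quad G=\Pp G\Pp,\quad g\ge0,
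\end{equation}
with $g=0$ if $J_\infty\succ0$.

\paragraph{The covariance is bounded.}
We claim that $G$ vanishes on $\ker J_\infty$. If $\tau>0$, this kernel is annihilated by $\Pp$, and the claim follows from \eqref{lim}. If $\tau=0$, then $J_\infty=0$ and $G=-S$, and $\tr\,G=ng\ge0$ forces $G=0$.

For $x\in\ker J_\infty$ we thus have $J_\infty Ax=Sx$. Multiplying by $x^T$ gives $Cx=0$, and then $J_\infty Ax=0$. So $\ker J_\infty$ is an $A$-invariant subspace of $\ker C$. By detectability, $A$ is negative definite on it.

Suppose that $Y$ is unbounded. For large integers $i$, let $t_i$ be the first time at which $\norm Y=i$, and let $u_i\in\spn(U)$ be a corresponding unit eigenvector. Then $t_i\to\infty$, and by \eqref{eig}
\[
0\le u_i^T\dot Y(t_i)u_i\le2i\,u_i^TAu_i+1.
\]
Along a subsequence, $J(t_i)\to J_\infty$ and $u_i\to u$, where $u$ is a unit vector of $\ker J_\infty$ with $u^TAu\ge0$. This is a contradiction. Hence $Y$ is bounded, and every limit point $J_\infty$ is positive definite.

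\paragraph{Convergence.}
By \eqref{lim} with $g=0$, every limit point is a critical point of $\Psi$ on $\mathcal U_\rho$, where $\rho$ is the rank of $W$. If $\rho<p$, the $p$-dimensional space $\ker\Pp$ contains a nonzero vector of $\ker W$. This vector is annihilated by $G$, which contradicts genericity. So all limit points are nondegenerate critical points on $\mathcal U_p$. These are isolated and the limit set is connected, so $J(t)$ converges to one of them.

A nondegenerate critical point that is not a local minimizer is a hyperbolic equilibrium with an unstable direction. Near it, both flows equal the smooth gradient flow. Every solution converging to it eventually lies on its local stable manifold, which is a null set. The backward flow is locally Lipschitz, so the corresponding initial conditions form a null set as well. There are at most countably many critical points, and the second assertion follows. \qed

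\end{document}
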